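# A Short Proof of Nearly Optimal Level Set Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level set estimation asks for the points at which a function, observed through noisy queries, exceeds a threshold. Mason et al. (2022) gave instance-dependent guarantees for this problem in a misspecified kernel model. Their algorithm MELK handles an explicit threshold, and MILK handles a threshold set relative to the maximum. We give a short, self-contained proof of both guarantees, including the analysis of the estimator. Completing one square controls the bias, and one invariant, valid in every round, gives both correctness and sample complexity. As printed, the original statement is false: it needs a quantifier in the definition of the misspecification floor and a normalization of the first round. We give counterexamples showing that both repairs are needed, and prove the repaired statement. The constant in the floor is the original 4 when thresholds shrink by a factor 5/4 per round, and 6.4 when they are halved as in the original pseudocode.

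## 1 Introduction

A level set collects the points where a function is larger than some value. A surveyor mapping contaminated soil, for instance, wants every site above a legal limit and pays for each noisy measurement. Sites far from the limit should be cheap to classify, and a measurement at one site should inform the others. Mason et al. (2022) showed that elimination driven by experimental design exploits both effects. For linear functions, its cost has the same dependence on the instance as the lower bound, up to logarithms and a variance factor.

Their analysis is long mainly because of bias. The confidence intervals are valid only up to an unknown round, and the algorithm may run past it. The proof therefore imports an estimation theorem, develops seven lemmas for each algorithm, and splits into cases according to the order of that round, the stopping round and the tolerance.

Our proof does not ask when the intervals stop being valid. Let $\tau_t$ be the elimination threshold in round $t$ and $\bar\beta$ the misspecification floor. We show that in **every** round the estimation error is less than half of
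$$r_t=\max\{2\tau_t,\bar\beta\}.$$
Both theorems are read off from this inequality. After fixing notation and reviewing earlier work, we state the two results. Appendices B–D contain the complete proofs, which invoke no result from the literature.

### 1.1 Problem statement

Let $\mathcal X$ be finite with $|\mathcal X|\ge2$, and let $f:\mathcal X\to[-B,B]$ be unknown, where $B>0$. A query at $x$ returns $f(x)+\eta$. The noise is i.i.d. with $\mathbb E\eta=0$ and $\mathbb E\eta^2\le\sigma^2$.

**Explicit Level Set Estimation:** given $\alpha$, find $G_\alpha=\{x:f(x)>\alpha\}$.

**Implicit Level Set Estimation:** given $\epsilon\in(0,1]$, find $G_\epsilon=\{x:f(x)>(1-\epsilon)f(x_*)\}$, where $x_*$ maximizes $f$.

The learner knows a feature map $\phi$ into a Hilbert space. For some unknown $\theta_*$ and $h\geq 0$,
$$|f(x)-\langle\theta_*,\phi(x)\rangle|\le h\qquad\text{for all }x\in\mathcal X.$$
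A *design* is a distribution $\lambda$ on $\mathcal X$. For a regularization parameter $\gamma\ge0$, put
$$A(\lambda)=\sum_x\lambda_x\phi(x)\phi(x)^\top+\gamma I,\qquad \|v\|_\lambda^2=v^\top A(\lambda)^{-1}v,$$
$$\kappa=\sqrt\gamma\,\|\theta_*\|+h,\qquad \nu^2=B^2+\sigma^2 .$$
We work in the finite-dimensional span of the features, since projecting $\theta_*$ onto it changes no prediction and cannot increase its norm. If $A(\lambda)$ is singular, we use the pseudoinverse and set $\|v\|_\lambda=\infty$ outside its range. Under the uniform design all these norms are finite.

## 2 Related Works

Active level set estimation was first developed for Gaussian processes (Bryan et al., 2005; Gotovos et al., 2013). The algorithms and guarantees studied here are due to Mason et al. (2022). Our comments on their text refer to the arXiv version of November 2021. Later work treats heteroskedastic linear models (Weltz et al., 2023), asymptotic optimality (Rivera and Tewari, 2024), and all $\varepsilon$-best arms in finite dimension (Li et al., 2025). We know of no other proof that covers kernels, unknown misspecification and finite-variance noise together for this problem.

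Elimination by experimental design goes back to Soare et al. (2014) and Fiez et al. (2019). Our last step, which compares each round with the oracle design, is the standard one from this line of work. Lattimore et al. (2020) analyze elimination under misspecification. The quantifier we add to the floor appears, for best-arm identification, in Zhu et al. (2021, Appendix D).

The RIPS estimator and its second-moment bound are due to Camilleri et al. (2021). Its scalar ingredient here is a truncated mean built from the influence function of Catoni (2012), in the style of Catoni and Giulini (2017). Comparison with the population ridge solution is a familiar device in regression (Hsu et al., 2012) and was recently used for misspecified kernel bandits by Maran and Szepesvári (2026). What we add is its use inside the RIPS fit, which avoids doubling the bias, and the invariant with radius $r_t$.

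## 3 Explicit Level Set Estimation

We describe the problem as a finite family $\mathcal I$ of *tests*. Test $a$ has a known vector $v_a$ and asks for the sign of its *margin*
$$d(a)=\langle\theta_*,v_a\rangle-c .$$
Given gaps $w(a)\ge0$ and a tolerance $\widetilde\beta\ge0$, the complexity of the family is
$$H=\min_\lambda\max_{a\in\mathcal I}\frac{\|v_a\|_\lambda^2}{\max\{w(a),\widetilde\beta\}^2}.\tag{1}$$
For the explicit problem, take
$$\mathcal I=\mathcal X,\qquad v_x=\phi(x),\qquad c=\alpha,\qquad w(x)=|d(x)|,\qquad \Delta_{\min}=\min_x|d(x)|.$$
When $h=\gamma=\widetilde\beta=0$ and the noise is standard Gaussian, any algorithm that is correct with probability $1-\delta$ on all instances needs at least $2H\log(1/(2.4\delta))$ samples in expectation (Mason et al., 2022). This explains the role of $H$, but is not used below.

### 3.1 Algorithm

Fix $\delta\in(0,1)$, an initial scale $\tau_0>0$ and a ratio $q\in[5/4,2]$. Set
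$$\tau_t=\tau_0q^{-t},\qquad \ell_t=\log(2t^2|\mathcal X|^2/\delta).$$
The original pseudocode is the case $\tau_0=q=2$.

> **Algorithm 1 (MELK).** Set $\mathcal A_1=\mathcal I$. For $t=1,2,\dots$, while $\mathcal A_t\neq\emptyset$ and $2\tau_{t-1}>\widetilde\beta$:
>
> 1. Let $\lambda_t$ attain $g_t=\min_\lambda\max_{a\in\mathcal A_t}\|v_a\|_\lambda^2$.
> 2. Query $N_t=\lceil\max\{64\nu^2g_t\ell_t/\tau_t^2,\ 2\log(|\mathcal X|/\delta)\}\rceil$ independent draws from $\lambda_t$.
> 3. Compute the RIPS estimate $\widehat\theta_t$ for $\{v_a:a\in\mathcal A_t\}$ at level $\ell_t$. Put $\widehat d_t(a)=\langle\widehat\theta_t,v_a\rangle-c$.
> 4. A test $a\in\mathcal A_t$ *fails* if $\widehat d_t(a)<-\tau_t$, *passes* if $\widehat d_t(a)>\tau_t$, and is *undecided* otherwise. The undecided tests form $\mathcal A_{t+1}$.
>
> Return the set $\widehat{\mathcal R}$ of points whose test never failed.

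RIPS takes samples $(x_i,y_i)_{i\le N}$ from a design $\lambda$, a finite set $\mathcal V$ of vectors, and a scalar robust mean. For the last we use the following explicit formula. Let $\psi(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2)$. For a level $\ell>0$ and each nonzero $v\in\mathcal V$, define
$$Z_i=v^\top A(\lambda)^{-1}\phi(x_i)\,y_i,\qquad s=\frac{\sqrt{2\ell/N}}{\nu\|v\|_\lambda},\qquad W_v=\frac1{sN}\sum_{i=1}^N\psi(sZ_i).$$
The estimate is any
$$\widehat\theta\in\arg\min_\theta\max_{v\in\mathcal V\setminus\{0\}}\frac{|\langle\theta,v\rangle-W_v|}{\|v\|_\lambda}.\tag{2}$$
Here and below, an empty maximum is zero.

**Lemma 1.** *Let $N\ge1$, and suppose $\|v\|_\lambda<\infty$ for all $v\in\mathcal V$. With probability at least $1-2|\mathcal V|e^{-\ell}$,*
$$|\langle\widehat\theta-\theta_*,v\rangle|\le\|v\|_\lambda\Big(\kappa+2\nu\sqrt{2\ell/N}\Big)\qquad\text{for all }v\in\mathcal V.$$

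### 3.2 Optimal sample complexity for explicit level set estimation

Let $K=16q/5$. Thus $K=4$ for $q=5/4$, and $K=6.4$ for $q=2$. Define
$$\rho(b)=\min_\lambda\max_{a:\,|d(a)|\le b}\|v_a\|_\lambda^2,$$
$$\bar\beta=\min\Big\{\beta\ge0:\ K\kappa\big(2+\sqrt{\rho(b)}\big)\le b\ \text{ for all }b\ge\beta\Big\}.\tag{3}$$
The minimum exists because $\rho$ is bounded and nondecreasing. Taking $b=\bar\beta$ gives $\bar\beta\ge8h$.

**Theorem 1.** *Let $\tau_0\ge B+|\alpha|$. With probability at least $1-\delta$, both of the following hold.*

*(i) The set returned by MELK satisfies*
$$\{x:f(x)\ge\alpha+\bar\beta\}\ \subseteq\ \widehat{\mathcal R}\ \subseteq\ \{x:f(x)\ge\alpha-\widetilde\beta-\bar\beta\}.$$

*(ii) If $D=\max\{\Delta_{\min},\widetilde\beta\}$ is positive and $D\ge\bar\beta$, then MELK stops within $L=\max\{1,\lceil\log_q(2\tau_0/D)\rceil\}$ rounds, and its number of samples satisfies*
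$$T_\delta\le L\left(256\,q^2(B^2+\sigma^2)\,H\log\frac{2L^2|\mathcal X|^2}{\delta}+2\log\frac{|\mathcal X|}{\delta}+1\right).\tag{4}$$

Part (i) applies whenever the algorithm stops, which it always does if $\widetilde\beta>0$. If $h=\gamma=\widetilde\beta=0$ and $\Delta_{\min}>0$, then $\bar\beta=0$ for every $q$, and MELK returns $G_\alpha$ exactly. In general $\bar\beta\le K\kappa(2+\sqrt{\rho(\infty)})$, so bounds on the floor obtained from the design over all of $\mathcal X$, such as the information gain bound, still apply.

**Remark.** On the same event, the set $\widehat G$ of points that passed satisfies
$$\{f\ge\alpha+\widetilde\beta+\bar\beta\}\subseteq\widehat G\subseteq\{f\ge\alpha-\bar\beta\}.$$

**Contrast with the original statement.** The two inclusions and the rate are those of Mason et al. The restatement in their appendix omits the factor $L$ from the leading term of (4), but their main statement and their proof both contain it. There are three differences.

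1. *The quantifier.* They define $\bar\beta$ as the smallest positive $b$ satisfying the inequality in (3), but their proof also uses the inequality at coarser scales. The two definitions agree when the solutions form a half-line. Without the quantifier, the theorem is false for every algorithm (Appendix A).
2. *The initial scale.* Their choice $\tau_0=2$ is covered when $B+|\alpha|\le2$. For unrestricted $B$, it violates the claimed sample bound (Appendix A).
3. *The constant.* They state $K=4$ together with $q=2$. Their derivation applies the gap bound $4\cdot2^{-t}$ to the set entering round $t$, whereas elimination gives that bound for the set leaving it. We prove the theorem for their constant with $q=5/4$, and for their schedule with $K=6.4$. We neither prove nor refute it for the pair $(q,K)=(2,4)$. The distinction disappears when $h=\gamma=0$.

## 4 Implicit Level Set Estimation

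As Mason et al. observed, $x\in G_\epsilon$ exactly when $f(x)>(1-\epsilon)f(x')$ for every $x'$. The tests are therefore ordered pairs:
$$\mathcal I=\mathcal X\times\mathcal X,\qquad v_{(x,x')}=\phi(x)-(1-\epsilon)\phi(x'),\qquad c=0.$$

### 4.1 Algorithm

> **Algorithm 2 (MILK).** Run Algorithm 1 on these tests, with one addition at the end of step 4. If a pair $(x,x')$ has failed, *reject* $x$ and discard from $\mathcal A_{t+1}$ every pair with $x$ in either position. Return the set $\widehat{\mathcal R}$ of points never rejected.

### 4.2 Theoretical Guarantees

Put $\Delta_{\min}=\min_x|d(x,x_*)|$ and
$$w(x,x')=\begin{cases}|d(x,x')|,&x\in G_\epsilon,\\ |d(x,x_*)|,&x\notin G_\epsilon.\end{cases}$$
Then (1) is exactly the complexity $H^{\mathtt{MILK}}$ of Mason et al. Define $\bar\beta$ by (3) for this family of tests.

**Theorem 2.** *Let $\tau_0\ge2B$ and $f(x_*)\ge0$, and run MILK with $\delta/2$ in place of $\delta$. With probability at least $1-\delta$, the returned set satisfies*
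$$\{x:f(x)\ge(1-\epsilon)f(x_*)+\bar\beta\}\subseteq\widehat{\mathcal R}\subseteq\{x:f(x)\ge(1-\epsilon)f(x_*)-\widetilde\beta-\bar\beta\},$$
*and part (ii) of Theorem 1 holds for MILK, with $\delta/2$ in (4).*

**Remark.** If $f(x_*)<0$, then $G_\epsilon$ is empty. The sign assumption is used only to justify discarding pairs whose second entry was rejected. If those pairs are kept, the same proof works without it.

## 5 Conclusion

The guarantees for MELK and MILK follow from one estimation lemma and one induction. The induction tracks a radius that stops shrinking at the misspecification floor, so the rounds before and after the floor need no separate treatment.

## Appendix A. Limitations

The two examples here justify the repairs in Section 3.2. The proofs of the theorems do not depend on them.

**The quantifier in (3) is needed.** Fix any $K>0$, and suppose $\bar\beta$ were the smallest positive solution of the inequality in (3). We use a needle-in-a-haystack instance, in the spirit of Lattimore et al. (2020).

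Let $\mathcal X=\{e_0,\dots,e_n\}$ be orthonormal and let $\phi$ be the identity. Let $\theta_*=e_0/2+e_j$ for an unknown $j\in\{1,\dots,n\}$. Take
$$h=\sigma=0,\qquad B=1,\qquad \alpha=\delta=\tfrac12,\qquad \widetilde\beta=\tfrac18,\qquad \sqrt\gamma=\tfrac1{48K}.$$
Only $e_0$ has $|d|\le1/8$, so $\rho(1/8)\le1$. Also $\kappa<1/(24K)$. Hence $b=1/8$ is a solution, and we would have $\bar\beta\le\widetilde\beta$. Moreover $H\le64/\gamma$ for every $n$. The theorem would then give $e_j\in\widehat{\mathcal R}\subseteq\{e_0,e_j\}$ within $m=O(\log n)$ queries, with probability at least $1/2$.

No algorithm can do this. Fix its random seed and run it for at most $m$ queries, answering $1/2$ at $e_0$ and $0$ elsewhere. For every $j$ that it does not query, this is also the true run, and it succeeds for at most one such $j$. For uniform $j$, the success probability is thus at most $(m+1)/n$, which tends to zero.

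**The initial scale is needed.** With the same features, take $h=\gamma=\widetilde\beta=0$ and $\alpha=1$. Let $f(e_0)=5/4$ and $f(e_i)=B=1+\sqrt n$ for $i\ge1$. Then $\Delta_{\min}=1/4$, and the design proportional to $d(x)^{-2}$ gives $H\le17$. The claimed bound is therefore $O(\nu^2\log n)$ for fixed $\delta$. But $g_1=n+1$, so with $\tau_0=q=2$ the first round alone takes at least $64\nu^2(n+1)\ell_1$ samples.

## Appendix B. Robust Estimators for Function Means

**Proof of Lemma 1.** Write $A=A(\lambda)$, let $x\sim\lambda$, and put
$$\theta_\lambda=A^{-1}\mathbb E[\phi(x)f(x)],\qquad \xi=\nu\sqrt{2\ell/N}.$$
We show that both $\theta_*$ and $\widehat\theta$ are close to $\theta_\lambda$.

*Bias.* Completing the square in the nonnegative ridge loss gives
$$J(\theta):=\mathbb E\big(f(x)-\langle\theta,\phi(x)\rangle\big)^2+\gamma\|\theta\|^2=J(\theta_\lambda)+(\theta-\theta_\lambda)^\top A(\theta-\theta_\lambda).$$
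Since $J(\theta_*)\le h^2+\gamma\|\theta_*\|^2\le\kappa^2$, Cauchy–Schwarz yields
$$|\langle\theta_\lambda-\theta_*,v\rangle|\le\kappa\|v\|_\lambda.\tag{5}$$

*Noise.* Fix a nonzero $v\in\mathcal V$. We have $\mathbb EZ_i=\langle\theta_\lambda,v\rangle$ and
$$\mathbb EZ_i^2\le\nu^2\,v^\top A^{-1}(A-\gamma I)A^{-1}v\le\nu^2\|v\|_\lambda^2.$$
The function $\psi$ is odd. It satisfies $e^{\psi(u)}\le1+u+u^2/2$ for all real $u$, because $(1+u+u^2/2)(1-u+u^2/2)\ge1$. Hence
$$\mathbb Ee^{\pm\psi(sZ_i)}\le\exp\big(\pm s\langle\theta_\lambda,v\rangle+s^2\nu^2\|v\|_\lambda^2/2\big).$$
By independence and Markov's inequality, with probability at least $1-2e^{-\ell}$,
$$|W_v-\langle\theta_\lambda,v\rangle|\le\frac{s\nu^2\|v\|_\lambda^2}{2}+\frac{\ell}{sN}=\xi\|v\|_\lambda.$$

Take a union bound over $\mathcal V$. On the resulting event, the objective in (2) is at most $\xi$ at $\theta_\lambda$, and therefore also at $\widehat\theta$. Thus $|\langle\widehat\theta-\theta_\lambda,v\rangle|\le2\xi\|v\|_\lambda$ for all $v\in\mathcal V$. Adding (5) proves the lemma. ∎

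## Appendix C. Proofs for Explicit Level Set Estimation

### C.1 The invariant

Recall that $r_t=\max\{2\tau_t,\bar\beta\}$. The next lemma holds for any family of tests. It requires only that every test in $\mathcal A_{t+1}$ was undecided in round $t$, so it covers both algorithms.

**Lemma 2.** *Suppose $|d(a)|+2h<r_0$ for all $a\in\mathcal I$. With probability at least $1-2|\mathcal I|\sum_{t\ge1}e^{-\ell_t}$, in every executed round $t$ and for every $a\in\mathcal A_t$,*
$$a\text{ fails}\ \Longrightarrow\ d(a)+2h<r_t/2-\tau_t\le\bar\beta/2,\tag{6}$$
$$a\text{ passes}\ \Longrightarrow\ d(a)-2h>-\bar\beta/2,\tag{7}$$
$$a\text{ is undecided}\ \Longrightarrow\ |d(a)|+2h<r_t.\tag{8}$$

**Proof.** Apply Lemma 1 in each round, conditionally on the past, and take a union bound. On the resulting event we use induction on $t$.

By the hypothesis if $t=1$, and by (8) for the previous round otherwise, every $a\in\mathcal A_t$ has $|d(a)|<r_{t-1}$. Hence $g_t\le\rho(r_{t-1})$. Since $\bar\beta\le r_{t-1}\le qr_t$, definition (3) bounds the bias:
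$$\kappa\sqrt{g_t}\le\frac{r_{t-1}}K-2\kappa\le\frac5{16}r_t-2h.$$
The choice of $N_t$ bounds the noise:
$$2\nu\sqrt{2g_t\ell_t/N_t}\le\frac{\sqrt2}{4}\tau_t<\frac3{16}r_t.$$
Adding the two gives
$$|\widehat d_t(a)-d(a)|<r_t/2-2h.$$
Now (6)–(8) follow from step 4 of the algorithm and $0\le r_t/2-\tau_t\le\bar\beta/2$. ∎

### C.2 Upper Bound

**Proof of Theorem 1.** Since $h\le\bar\beta/8$, we have $|d(x)|+2h\le\tau_0+3h\le\frac78r_0<r_0$. So Lemma 2 applies, and its failure probability is at most $\pi^2\delta/(6|\mathcal X|)\le\delta$. Work on its event.

*Correctness.* Recall that $|f(x)-\alpha-d(x)|\le h$. Suppose the algorithm stops after $t\ge0$ rounds.

- A point that failed has $f(x)<\alpha+\bar\beta/2$, by (6).
- A point that passed has $f(x)>\alpha-\bar\beta/2$, by (7).
- If a point is still active, the stopping rule gives $2\tau_t\le\widetilde\beta$, so $|f(x)-\alpha|<r_t\le\max\{\widetilde\beta,\bar\beta\}$.

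This proves (i) and the remark after the theorem.

*Sample complexity.* In an executed round $t$, the set $\mathcal A_t$ is nonempty and
$$\max\{w(a),\Delta_{\min},\widetilde\beta\}<r_{t-1}\qquad\text{for all }a\in\mathcal A_t.\tag{9}$$
Indeed, $\Delta_{\min}\le w(a)=|d(a)|<r_{t-1}$, and $\widetilde\beta<2\tau_{t-1}$ by the loop condition.

It follows that $\bar\beta\le D<r_{t-1}$, which forces $r_{t-1}=2\tau_{t-1}=2q\tau_t$. In particular $2\tau_{t-1}>D$, so $t\le L$. Evaluating the objective of step 1 at the design that attains (1), and using (9), gives $g_t\le H(2q\tau_t)^2$. Therefore
$$N_t\le256\,q^2\nu^2H\ell_L+2\log(|\mathcal X|/\delta)+1.$$
Summing over at most $L$ rounds gives (4). ∎

## Appendix D. Proofs for Implicit Level Set Estimation

**Proof of Theorem 2.** The margin $d(x,x')$ is within $(2-\epsilon)h\le2h$ of $f(x)-(1-\epsilon)f(x')$. Thus
$$|d(x,x')|+2h\le\tau_0+(4-\epsilon)h\le(1-\epsilon/8)\,r_0<r_0.$$
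So Lemma 2 applies, and its failure probability is at most $\pi^2\delta/12\le\delta$. Work on its event.

*Correctness.* If $x$ is rejected in round $t$ because $(x,x')$ fails, then (6) gives
$$f(x)-(1-\epsilon)f(x_*)\le d(x,x')+2h<r_t/2-\tau_t\le\bar\beta/2.\tag{10}$$
This proves the first inclusion.

Next suppose that $x$ has not been rejected and that $(x,x_*)$ is no longer active. We claim that
$$d(x,x_*)-2h>-\bar\beta.\tag{11}$$
If the pair passed, this follows from (7). Otherwise it was undecided in some round $u$, and was discarded because $x_*$ was rejected in that round. Applying (10) to $x_*$ gives $0\le\epsilon f(x_*)<r_u/2-\tau_u$. Hence $r_u=\bar\beta$, and (8) gives (11).

Now let $x\in\widehat{\mathcal R}$, and suppose the algorithm stopped after $t\ge0$ rounds. If $(x,x_*)$ is still active, then $2\tau_t\le\widetilde\beta$ and
$$d(x,x_*)-2h>-r_t\ge-\max\{\widetilde\beta,\bar\beta\}.$$
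If it is not active, (11) applies. Since $f(x)-(1-\epsilon)f(x_*)\ge d(x,x_*)-2h$, the second inclusion follows.

*Sample complexity.* Let $(x,x')\in\mathcal A_t$ in an executed round, so that $|d(x,x')|+2h<r_{t-1}$. The point $x$ has not yet been rejected, so either $(x,x_*)\in\mathcal A_t$ or (11) holds. In both cases $d(x,x_*)>-r_{t-1}$. Since $f(x')\le f(x_*)$, we also have
$$d(x,x_*)\le d(x,x')+2h<r_{t-1}.$$
Thus $|d(x,x')|$ and $|d(x,x_*)|$ are both less than $r_{t-1}$. Together with the loop condition, this gives (9). The derivation of (4) from (9) in Appendix C now applies unchanged. ∎
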